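# FROM A GENERAL COVERAGE PROBLEM BACK TO THE SPECIES PROBLEM: SHARP LIMITS FOR BIAS REDUCTION AND PREDICTION

Claude

*Autonomous unpublished manuscript*

A coverage rule has order $w$ if each point covered by a sample is covered by at most $w$ of its observations. The species, missile and convex hull problems of Lo (1992) all have finite order. We show that, under Poisson sampling with mean $\lambda$, the expected uncovered probability of any rule of order $w$ is a mixture of the functions $e^{-r\lambda^w}$, and that every such mixture occurs as a limit. Two sharp limits follow. First, a $k$-fold version of Lo's bias correction has bias $O(n^{-k-1})$ uniformly over all laws and all rules of order $w$, and we find the exact worst-case constant. Second, suppose that one observation affects at most a fraction $1/N$ of the target, where $N\to\infty$ and $n\ge N(\log N)^{w+3}$. Then the coverage after $m$ observations can be predicted consistently from $n$ observations, uniformly over such laws and over rules of order $w$, if and only if $m=o(n(\log N)^{1/w})$. We also find the order of the minimax risk, which has an elbow at $m=2^{1/w}n$.

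**1. Introduction.** In the species problem with probabilities $p_1,p_2,\dots$, a Poisson sample of mean size $\lambda$ leaves an expected probability

$$\sum_i p_ie^{-\lambda p_i}\tag{1.1}$$

unseen. Much of the theory rests on this mixture of exponentials. Good and Toulmin (1956) used it to predict, from $n$ observations, the yield of $m\le 2n$ observations. Orlitsky, Suresh and Wu (2016) extended the range to $m=o(n\log n)$ and showed that it goes no further; see also Valiant and Valiant (2016). For fixed $m/n$, Polyanskiy and Wu (2019) found the normalized minimax mean square error to be $n^{-\min(1,2n/m)}$, up to logarithms. Eriksson (2026) improved the logarithms and allowed the observations to be sets of bounded size. In all of this work a single observation suffices to cover a point.

Lo (1992) placed the species problem in a framework where observations may cover a point jointly, as they do in a convex hull. He estimated the coverage by deleting observations and gave a correction for the bias. His Remark 1 states without proof that $k$ rounds of correction typically leave a bias $O(n^{-k-1})$. He also asked how many more missiles are needed to cover 90% of a target, which requires looking many steps ahead. For the one-step problem, Chatterjee, Diaconis and Holmes (2025) give general error bounds. Our purpose is to find how far bias reduction and prediction can go when coverage is joint.

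Let $X_1,X_2,\dots$ be iid with law $P$ on a space $\Omega$. Let $g$ map $\Omega$ to a target space $\Delta$, and let $\pi$ be the law of $g(X_1)$. A *rule* $S$, known to the statistician, assigns a covered set $S(A)\subset\Delta$ to each finite multiset $A$ in $\Omega$, with $S(\varnothing)=\varnothing$. All maps are assumed jointly measurable. The rule has *order* $w$ if

$$S(A)=\bigcup_{B\subset A,\ |B|\le w}S(B)\qquad\text{for all }A.\tag{1.2}$$

Write $S_n=S(X_1,\dots,X_n)$ and

$$U_n=\pi(\Delta\setminus S_n)=P\{g(X_{n+1})\notin S_n\mid X_1,\dots,X_n\},\qquad u_n=EU_n .$$

Uncovered area is a special case: attach to each observation an independent uniform point of the target and let $g$ return that point.

The species and missile problems have order 1. If a point must be hit $w$ times, the order is $w$. The convex hull in $R^d$ has order $d+1$, by Carathéodory's theorem.

The main observation is that (1.1) survives for every rule of order $w$, once $\lambda$ is replaced by $\lambda^w$. Moreover, the sample determines a substitute for the number of times a species has been seen. Both facts follow from a positivity property of finite set systems, proved in Section 2. Section 3 deduces the exact worst-case bias of the corrected estimators. Section 4 treats prediction when each observation has a small effective area. There an explicit rule of order $w$ defeats every predictor once $m$ is of order $n(\log N)^{1/w}$, and no rule of that order is harder. Thus the logarithmic range of the species problem fails for every $w\ge2$.

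The lower bounds concern the worst rule of a given order. A particular rule, such as the convex hull, may be easier.

**2. A general coverage problem as a species problem.** Let $H$ be a family of subsets, called edges, of a finite set $V$. Keep each element of $V$ independently with probability $p$. Let $q_H(p)$ be the probability that the kept set contains no edge.

THEOREM 2.1. *If every edge has at most $w$ elements, there are numbers $\psi_j(H)\ge0$ such that*

$$q_H(p)=\sum_{j\ge0}\psi_j(H)(1-p^w)^j,\qquad 0\le p\le1.\tag{2.1}$$

*They sum to 1 unless $\varnothing\in H$.*

PROOF. We use induction on $|V|$. If $V$ is empty or $\varnothing\in H$, then $q_H$ is the constant 0 or 1. Otherwise fix a linear order on $H$. Differentiating with respect to the retention probability of each element in turn gives the Margulis–Russo formula

$$-q_H'(p)=\sum_{v\in V}P\{A_v\text{ contains no edge, but }A_v\cup\{v\}\text{ does}\},$$

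where $A_v$ is the kept part of $V\setminus\{v\}$.

Split the $v$th event according to the first edge $e\ni v$ with $e\setminus\{v\}\subset A_v$. This inclusion has probability $p^{|e|-1}$. Given the inclusion, the remaining requirement is that $A_v\setminus e$ contain no member of

$$H_{v,e}=\{f\setminus e:\ f\in H,\text{ and }v\notin f\text{ or }f<e\}.$$

This is a family of sets of size at most $w$ on the smaller ground set $V\setminus e$. Hence $-q_H'(p)=\sum_v\sum_{e\ni v}p^{|e|-1}q_{H_{v,e}}(p)$. Substituting $p=(1-s)^{1/w}$, we obtain

$$\frac{d}{ds}\,q_H\big((1-s)^{1/w}\big)=\frac1w\sum_v\sum_{e\ni v}(1-s)^{-(1-|e|/w)}\,q_{H_{v,e}}\big((1-s)^{1/w}\big).$$

On $[0,1)$ both factors in each term are power series with nonnegative coefficients: the first because $|e|\le w$, the second by induction. Integrate from $s=0$, where the function equals $q_H(1)\ge0$. This gives (2.1) for $p>0$. Monotone convergence gives it at $p=0$, so $\sum_j\psi_j(H)=q_H(0)$. □

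REMARK 1. The function $q_H$ is the probability that a monotone DNF formula of width $w$ is false. Singling out the first satisfied term is familiar from the switching lemma of Håstad (1986), and the Fourier estimates that Mansour (1995) derived from that lemma bound the size of the derivatives of $q_H$. We know of no earlier statement of the positivity in (2.1). It is the positivity that yields the exact constants and exponents below.

For a sample $A$ and $x\in\Delta$, let $H(x;A)$ consist of the subsamples of size at most $w$ that cover $x$. Put $\psi_j(x;A)=\psi_j(H(x;A))$. This is a probability distribution in $j$, and $\psi_0(x;A)=I(x\notin S(A))$.

EXAMPLE 2.1. In the species problem, $\psi_j(x;A)$ indicates that $x$ was seen exactly $j$ times. Thus $\int\psi_j\,d\pi$ is the quantity $C_j$ of Lo (1992). If instead $x$ needs two hits and has received three, then $q_H(p)=1-3p^2+2p^3=\frac34s^2+\frac18s^3+\cdots$, where $s=1-p^2$.

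Let $\eta_\lambda$ be a sample of Poisson size with mean $\lambda$. Write $\bar u(\lambda)=E\pi(\Delta\setminus S(\eta_\lambda))$ and $\Pi_j(r)=e^{-r}r^j/j!$.

THEOREM 2.2. (i) *For every rule of order $w$ and every $P$, there is a probability measure $\nu$ on $[0,\infty)$ such that, for all $\lambda>0$ and $j\ge0$,*

$$\bar u(\lambda)=\int e^{-r\lambda^w}\nu(dr),\qquad E\int\psi_j(x;\eta_\lambda)\,\pi(dx)=\int\Pi_j(r\lambda^w)\,\nu(dr).\tag{2.2}$$

(ii) *There is a rule of order $w$ such that, for every probability measure $\nu$ on $[0,\infty)$, some sequence of laws $P_n$ satisfies $\bar u_{P_n}(tn)\to\int e^{-rt^w}\nu(dr)$ for all $t>0$.*

PROOF. (i) Put $\varphi(y)=\bar u(y^{1/w})$. Keeping each point of $\eta_\lambda$ with probability $p$ produces a copy of $\eta_{p\lambda}$. So (2.1) gives

$$\varphi(\lambda^w(1-s))=\sum_js^j\,E\int\psi_j(x;\eta_\lambda)\,\pi(dx),\qquad0\le s<1.$$

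Since $\lambda$ is arbitrary, $\varphi$ is completely monotone on $(0,\infty)$. Also $\varphi(0+)=1$, because $\bar u(\lambda)\ge e^{-\lambda}$. By Bernstein's theorem, $\varphi$ is the Laplace transform of a probability measure $\nu$. Comparing coefficients of $s^j$ gives the second formula.

(ii) An observation is a pair of nonnegative integers $(x,i)$, and $g(x,i)=x$. The point $x$ is covered when some label $i\le x$ has occurred at least $w$ times. Under $P_n$, let $i$ be uniform on $\{1,\dots,K\}$, where $K=\lfloor n^{1+1/w}\rfloor$. Independently, let $x=\lfloor w!\,rn\rfloor$ with $r\sim\nu$. Then

$$\bar u_{P_n}(tn)=\int\Big(\sum_{j<w}\Pi_j(tn/K)\Big)^{\min(K,\lfloor w!\,rn\rfloor)}\nu(dr).$$

The sum equals $1-(1+o(1))t^w/(w!\,n)$, and dominated convergence applies. □

**3. The biases of the corrected estimators.** For a subsample of size $j$, count the observations $X_i$ for which $g(X_i)$ is not covered by the other $j-1$. Let $F_j$ be the average of this count over all subsamples of size $j$, so that $EF_j=ju_{j-1}$.

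Lo's estimator is $F_n/n$. The unavailable quantity $F_{n+1}/(n+1)$ would be unbiased for $U_n$. With $\nabla$ denoting the backward difference, put

$$T_n^{(k)}=\frac1{n+1}\sum_{i=0}^k\nabla^iF_n,\qquad1\le k<n.\tag{3.1}$$

For $k=1$ this is Lo's bias-reduced estimator, including his (3.2.4) and (3.3.1). He does not write out the later iterates, and we take (3.1) as their definition.

Set

$$\kappa=(2^{1/w}-1)^{-1}\le \frac w{\log2},\qquad h_k(r)=\frac{\partial^{k+1}}{\partial t^{k+1}}\big(te^{-rt^w}\big)\Big|_{t=1}.$$

The function $h_k$ is $e^{-r}$ times a nonzero polynomial.

THEOREM 3.1. *For every rule of order $w$, every $P$ and $1\le k<n$,*

$$|ET_n^{(k)}-u_n|\le2\kappa^{k+1}\binom n{k+1}^{-1}.\tag{3.2}$$

*For fixed $k$ and $w$, with the supremum over all such rules and laws,*

$$\lim_{n\to\infty}n^{k+1}\sup_{S,P}|ET_n^{(k)}-u_n|=\max_{r\ge0}|h_k(r)|>0.\tag{3.3}$$

PROOF. Delete each of $X_1,\dots,X_n$ independently with probability $y$. Computing the expected uncovered probability directly and by (2.1), we get

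$$\sum_{l=0}^n\binom nl(-y)^l\nabla^lu_n=\sum_{i=0}^n\binom niy^i(1-y)^{n-i}u_{n-i}=\sum_j\alpha_j\big(1-(1-y)^w\big)^j,$$

where $\alpha_j\ge0$ and $\sum\alpha_j=1$. For complex $y$ with $|y|<1/\kappa$ we have $|1-(1-y)^w|\le(1+|y|)^w-1<1$. The identity therefore extends to this disk, and the polynomial on the left is bounded by 1 there. Cauchy's estimate gives

$$|\nabla^lu_n|\le\kappa^l\binom nl^{-1},\qquad0\le l\le n.\tag{3.4}$$

Put $v_j=ju_{j-1}$. Since $v_{n+1}=\sum_{i\le k}\nabla^iv_n+\nabla^{k+1}v_{n+1}$,

$$u_n-ET_n^{(k)}=\frac{\nabla^{k+1}v_{n+1}}{n+1}=\nabla^{k+1}u_n+\frac{k+1}{n+1}\nabla^ku_{n-1}.\tag{3.5}$$

Now (3.2) follows from (3.4).

For (3.3), note that $\bar u^{(l)}(n)=E\nabla^lu_{J+l}$, where $J$ is Poisson with mean $n$. Let $n'\in\{n-1,n\}$. On $\{J\ge n/2\}$, (3.4) gives

$$|\nabla^lu_{J+l}-\nabla^lu_{n'}|\le C|J+l-n'|\,n^{-l-1}.$$

The complementary event has exponentially small probability. Hence $\nabla^lu_{n'}=\bar u^{(l)}(n)+O(n^{-l-1/2})$, uniformly in $S$ and $P$. By (3.5) and (2.2),

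$$n^{k+1}(u_n-ET_n^{(k)})=\frac{\partial^{k+1}}{\partial t^{k+1}}\big(t\,\bar u(tn)\big)\Big|_{t=1}+O(n^{-1/2})=\int h_k(rn^w)\,\nu(dr)+O(n^{-1/2}).$$

This proves the upper bound in (3.3).

For the lower bound, apply Theorem 2.2(ii) to the point mass at a maximizer $r_0$ of $|h_k|$. By the continuity theorem for Laplace transforms, the law of $rn^w$ under the mixing measure of $P_n$ converges weakly to that point mass. The last integral thus tends to $h_k(r_0)$. □

In particular, (3.2) holds for the convex hull under any law on $R^d$. For that rule, Chatterjee, Diaconis and Holmes (2025) bound the first difference by $|\nabla u_n|\le(d+1)/n$. For the species problem, estimators with very small bias are given by Lee and Böhme (2024).

We record one more consequence of (3.4). For $l\ge1$ and $j\geq 0$ we have $|u_j-u_l|\le2\kappa|j-l|/l$: sum first differences if $j\ge l/2$, and otherwise the right side exceeds 1. Therefore

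$$|\bar u(\lambda)-u_{\lfloor\lambda\rfloor}|\le C\lambda^{-1/2},\qquad\lambda\ge1,\tag{3.6}$$

with $C$ depending only on $w$.

**4. Predicting the coverage of a larger sample.** We now predict $U_m$ from $X_1,\dots,X_n$, where $m>n$. Some restriction is needed, since one rare observation could cover everything. We use the feature that Lo pointed out in the missile problem, namely that each shot has a small effective area.

Suppose the rule comes with sets $D(y)\subset\Delta$ such that

$$S(A\cup\{y\})\setminus S(A)\subset D(y)\qquad\text{for all }A\text{ and }y.$$

Let $\mathcal P_N$ be the class of laws with $\pi(D(y))\le1/N$ for $P$-almost every $y$. Define

$$R(S)=\inf_T\sup_{P\in\mathcal P_N}E\big(T(X_1,\dots,X_n)-U_m\big)^2.$$

EXAMPLE 4.1 (The zero-sum rule $S^*$). The target is $\Delta=\{1,2,\dots\}$. An observation $(x,i,z)$ consists of a mark $x\in\Delta$, a site $i\in\{0,1,\dots\}$ and a phase $z\in R/Z$. We take $g(x,i,z)=x$. A site $i\ge1$ is covered when some $w$ observations at that site have phases summing to 0. This rule has order $w$, with $D(x,i,z)=\{i\}\cap\Delta$.

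Throughout this section,

$$L=\log N,\qquad\tau=(m/n)^w,\qquad\rho=\begin{cases}1/N,&\tau\le2,\\[2pt] N^{-2/\tau}/(1+L/\tau),&\tau>2.\end{cases}$$

THEOREM 4.1. *Fix $w\ge1$ and $0<\delta<1$. There are positive constants $c,C,N_0$, depending only on $w$ and $\delta$, such that the following hold for all integers $N\ge N_0$ and $m>n\ge NL^{w+3}$.*

(i) *If $\tau\ge1+\delta$, then $R(S^*)\ge c\rho$.*

(ii) *Every rule of order $w$ satisfies $R(S)\le CN^{-\min(1,2/\tau)}$. If $\tau\notin(2,2+\delta)$, then $R(S)\le C\rho$.*

*Consequently, as $N\to\infty$ with $m>n\ge NL^{w+3}$, the supremum of $R(S)$ over rules of order $w$ tends to 0 if and only if $m=o(n(\log N)^{1/w})$.*

The last assertion follows at once from (i) and (ii). The same range of $m$ is available if we assume only that the coverage has small variance.

PROPOSITION 4.2. *Let $S$ have order $w$, and let $N_0\le N\le n<m$. There is a predictor $T$ such that $E(T-U_m)^2\le CN^{-c/\tau}$ for every $P$ satisfying $\operatorname{Var}U_l\le1/N$ for $n/(2L)\le l\le m$. The positive constants $c,C,N_0$ depend only on $w$.*

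The proofs use two lemmas on Poisson mixtures. The use of a strip and of the function $e^{-L/z}$ follows the complex-analytic method of Polyanskiy, Suresh and Wu (2017) and Polyanskiy and Wu (2019); see also Eriksson (2026). We give proofs because we need matching logarithmic factors.

LEMMA 1. *Let $L\ge1$ and $0<a\le1$. There are probability measures $\nu_\pm$ on $[0,\infty)$ whose Poisson mixtures have $\chi^2$-divergence at most $e^{-L}/10$, and such that, for an absolute constant $c_0>0$,*

$$\int e^{-rz}(\nu_+-\nu_-)(dr)=\frac{c_0}{\sqrt{1+aL}}\;e^{-L/z}\frac{(az)^2}{(1+az)^3},\qquad z>0.\tag{4.1}$$

PROOF. Let $\ell=aL$ and $f_0(z)=e^{-\ell/z}z^2(1+z)^{-3}$. For $\operatorname{Re}z>0$,

$$|f_0(z)|\le|1+z|^{-1},\qquad|f_0'(z)|\le(\ell+5)|1+z|^{-1}.$$

By the Paley–Wiener theorem, $f_0$ is the Laplace transform of a real function $h$ with $\|h\|_2\le1$ and $\|rh(r)\|_2\le\ell+5$. The Cauchy–Schwarz inequality with weight $1+r^2/(\ell+5)^2$ gives $\|h\|_1\le C\sqrt{1+\ell}$. Also $\int h=f_0(0+)=0$.

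Let $\mu$ be the image of $h(r)\,dr$ under $r\mapsto ar$. Its Laplace transform is $f(z)=f_0(az)$. The numbers $d_j=\int\Pi_j\,d\mu$ satisfy $\sum d_js^j=f(1-s)$. For $|s|<1$ we have $\operatorname{Re}(1-s)^{-1}>1/2$, and so

$$|f(1-s)|\le4a^2e^{-L/2},\qquad|f'(1-s)|\le17La^2e^{-L/2}.$$

Parseval's identity yields $\sum_j(L+j)^2d_j^2\le CL^2a^4e^{-L}$.

Let $\nu_0$ be the law of an exponential variable with mean $\theta/(1-\theta)$, where $\theta$ has density $L\theta^{L-1}$ on $(0,1)$. Its Poisson mixture has probabilities

$$b_j=E(1-\theta)\theta^j=\frac L{(L+j)(L+j+1)}.$$

Hence $\sum d_j^2/b_j\le C(1+aL)e^{-L}$.

Write $\mu=\mu_+-\mu_-$ for the Jordan decomposition; both parts have mass $\|h\|_1/2$. Put $\sigma=c_0(1+aL)^{-1/2}$ and

$$\nu_\pm=\sigma\mu_\pm+(1-\sigma\|h\|_1/2)\,\nu_0 .$$

Then (4.1) holds. For small $c_0$, the coefficient of $\nu_0$ is at least $1/2$, and the divergence is at most $2\sigma^2\sum d_j^2/b_j\le e^{-L}/10$. □

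LEMMA 2. *Let $L\ge1$, $0<a\le1$ and $\varepsilon=e^{-L\min(a,1/2)}$. There are real numbers $\gamma_j$ with*

$$\sup_j|\gamma_j|\le e^{L/2}\varepsilon,\qquad\sup_{r\ge0}\Big|\sum_j\gamma_j\Pi_j(r)-e^{-r/a}\Big|\le\varepsilon.\tag{4.2}$$

*If $a\le1/(2+\delta)$, one may instead take $\varepsilon=C_\delta\,e^{-aL}(1+aL)^{-1/2}$.*

PROOF. For $a\ge1/2$, take $\gamma_j=(1-1/a)^j$.

Let $a<1/2$. The function $\Phi_r(\zeta)=\exp(-r/\zeta+L(\zeta-a))$ is bounded and holomorphic on the strip $0<\operatorname{Re}\zeta<1/2$. It extends continuously to the boundary, except at 0. Suppose $\omega$ is a finite complex measure on the boundary with $\int\Phi_r\,d\omega=\Phi_r(a)=e^{-r/a}$ for all $r\ge0$. Define

$$\gamma_j=\int_{\operatorname{Re}\zeta=1/2}(1-1/\zeta)^je^{L(\zeta-a)}\,\omega(d\zeta).\tag{4.3}$$

On this line $|1-1/\zeta|=1$. Summing under the integral gives

$$e^{-r/a}-\sum_j\gamma_j\Pi_j(r)=\int_{\operatorname{Re}\zeta=0}\Phi_r\,d\omega.\tag{4.4}$$

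Taking $\omega$ to be harmonic measure at $a$ proves the first assertion. We may always replace $\gamma_j$ by its real part.

For the second assertion we may assume $aL\ge1$. By Cauchy's formula we can take $\omega=\mathcal K(\zeta)\,d\zeta/(2\pi i)$ on the positively oriented boundary, where

$$\mathcal K(\zeta)=\frac{1-2\zeta}{1-2a}\Big(\frac{2a}{\zeta+a}\Big)^3\frac1{\zeta-a}.$$

This kernel is $O(|\zeta|^{-3})$ at infinity and satisfies

$$|\mathcal K'(iy)|\le\frac{C_\delta a^2}{(a+|y|)^4},\qquad|\mathcal K'(\tfrac12+iy)|\le\frac{C_\delta}{(1+|y|)^4},\qquad\mathcal K(\tfrac12)=0.$$

By conjugation it suffices to bound the integrals over $y>0$. We use van der Corput's lemma [Stein (1993), Chapter VIII]: on any interval, $|\int e^{i\phi}|\le C/b$ if $\phi'$ is monotone and $|\phi'|\ge b$, and $|\int e^{i\phi}|\le Cb^{-1/2}$ if $|\phi''|\ge b$.

In (4.4) the phase is $\phi(y)=Ly+r/y$. Where $r/y^2\le L/2$ we have $\phi'\ge L/2$, and elsewhere $\phi''\ge L/y$. Hence

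$$\Big|\int_0^Ye^{i\phi}\Big|\le\min(Y,C/L)+C\sqrt{Y/L}\le C'\sqrt{Y/L}.$$

Integration by parts bounds (4.4) in absolute value by

$$Ce^{-aL}L^{-1/2}\int_0^\infty\sqrt y\,|\mathcal K'(iy)|\,dy\le C_\delta e^{-aL}(aL)^{-1/2}.$$

In (4.3) the phase is $\phi(y)=Ly-2j\arctan2y$, up to a constant. Where $4j/(1+4y^2)\le L/2$ we have $\phi'\ge L/2$, and elsewhere $\phi''\ge L/(y+1/y)$. Hence $|\int_1^Ye^{i\phi}|\le C\sqrt{(Y+1/Y)/L}$ for all $Y>0$. Integrating by parts, with vanishing boundary terms, we obtain $|\gamma_j|\le C_\delta e^{L(1/2-a)}L^{-1/2}$. Since $L\ge aL\ge1$, both bounds in (4.2) follow. □

PROOF OF THEOREM 4.1(i). We draw $P$ at random so that nothing is learned about a group of $w$ phases until all of them have been seen. This is the additive form of secret sharing [compare Shamir (1979)].

Give each of the sites $1,\dots,N$ a set of $Q=\lfloor L^{w+4}/w\rfloor$ groups, with $w$ slots in each group. Each slot carries a fixed phase, to be chosen below. An observation falls in any given slot with probability $1/(nL)$, and reports that slot's site and phase. The slots have total probability at most $NL^{w+3}/n\le1$. The remaining probability goes to site 0 with phase 0. Marks are independent and uniform on $\{1,\dots,N\}$. Every such law belongs to $\mathcal P_N$.

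Call the list of slots and marks of $X_1,\dots,X_m$ the *record*. Its law does not depend on the phases. We reveal the record to the statistician, which can only lower the risk.

*Step 1: the record.* A group is *complete* once all its slots have been hit. Let $M_i$ and $M_i'$ be the numbers of complete groups at site $i$ at times $n$ and $m$.

At a Poisson time of mean $\lambda$, the number of complete groups at a site is binomial with parameters $Q$ and

$$\beta(\lambda)=(1-e^{-\lambda/(nL)})^w.$$

For $l\in\{n,m\}$, Poisson times of means $(1\pm1/L)l$ enclose $l$ with probability $1-O(L^2/n)$. By concavity of $1-e^{-x}$, we have $\beta((1\pm1/L)l)=\beta(l)(1+O(1/L))$. Moreover $Q\beta(l)\ge cL^4$, so Chernoff's inequality gives probability at most $2e^{-cL^2}$ for a relative deviation of $1/L$.

A union bound shows that, with probability at least $1/2$,

$$M_i=Q\beta(n)(1+O(1/L)),\qquad M_i'=Q\beta(m)(1+O(1/L))\qquad\text{for all }i\le N.$$

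Call such a record *good*. Put $a=\beta(n)/\beta(m)\le1$. There is a nonrandom integer $M$ such that every good record satisfies

$$M_i\le M,\qquad M_i/M=1+O(1/L),\qquad aM_i'/M=1+O(1/L).\tag{4.5}$$

The inequalities $x/(1+x)\le1-e^{-x}\le x$ give

$$a\le(n/m+1/L)^w\le1/\tau+C/L.\tag{4.6}$$

*Step 2: the phases.* Given $r_1,\dots,r_N\ge0$, declare each group at site $i$ *live* with probability $1-e^{-r_i/M}$. The phases of a live group are uniform subject to having sum 0. Those of any other group are independent and uniform. These choices are independent across groups. In both cases, any proper subset of a group's phases is independent and uniform.

Almost surely, a sum of $w$ slot phases, with repetitions allowed, vanishes only when its terms are the $w$ slots of one live group. Indeed, in any other case some group contributes a nontrivial integer combination of independent uniform phases. So a site is covered exactly when it has a complete live group.

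From now on we condition on a good record.

*Step 3: a bound of order $1/N$.* Take $r_i=a$ for all $i$. Each site is uncovered at time $n$ with probability $e^{-aM_i/M}\ge e^{-1}$. The data carry no information on whether the incomplete groups are live. Given the data, the uncovered sites therefore remain uncovered at time $m$ independently, with probabilities

$$\exp\{-a(M_i'-M_i)/M\}=\exp\{-(1-a)+O(1/L)\}.$$

By (4.6) and $\tau\ge1+\delta$, these are bounded away from 0 and 1. The expected conditional variance of $U_m$ is thus at least $c/N$. As good records have probability at least $1/2$,

$$R(S^*)\ge c_1/N.\tag{4.7}$$

This settles the case $\tau\le2$.

*Step 4: two priors.* Let $\tau>2$. Draw the $r_i$ independently from $\nu_+$, or independently from $\nu_-$, where $\nu_\pm$ are given by Lemma 1. Given the $r_i$, let $K_i$ be independent Poisson variables with means $r_i$.

The data can be simulated from $(K_1,\dots,K_N)$ without knowing the sign. Throw $K_i$ balls uniformly into $M$ boxes. Identify the first $M_i$ boxes with the groups at site $i$ that are complete at time $n$, and declare such a group live if its box is occupied. Draw its phases accordingly. Give independent uniform phases to the observed slots of the incomplete groups.

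It follows that the two laws of the data have total variation distance at most

$$\tfrac12\big\{(1+1/(10N))^N-1\big\}^{1/2}<1/2.$$

Under either prior, $U_m$ is an average of $N$ independent indicators. Its variance is at most $1/(4N)$, and its mean is

$$\theta_\pm=\frac1N\sum_i\int e^{-rM_i'/M}\nu_\pm(dr).$$

By (4.1), (4.5) and (4.6),

$$\theta_+-\theta_-\ge c\,e^{-aL}(1+aL)^{-1/2}\ge c'\sqrt\rho.$$

For any predictor $T$ we have $(T-\theta_+)^2+(T-\theta_-)^2\ge(\theta_+-\theta_-)^2/2$. Integrating against the minimum of the two data laws shows that the average of $E_\pm(T-\theta_\pm)^2$ over the two signs is at least $(\theta_+-\theta_-)^2/8$. Also

$$E_\pm(T-U_m)^2\ge\tfrac12E_\pm(T-\theta_\pm)^2-1/(4N).$$

Averaging over good records gives $R(S^*)\ge c_2\rho-1/N$. Together with (4.7), this yields $(1+1/c_1)R(S^*)\ge c_2\rho$. □

PROOF OF THEOREM 4.1(ii). Deleting one observation raises $U_m$ by at most $1/N$. The Efron–Stein inequality and (3.4) therefore give $\operatorname{Var}U_m\le m(u_{m-1}-u_m)/N\le\kappa/N$. By (3.6), $E(U_m-\bar u(m))^2\le C/N$. It remains to estimate $\bar u(m)$.

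Put $\lambda=n(1-1/L)$ and $a=(\lambda/m)^w=\tau^{-1}(1-1/L)^w$. Let $Z_1,\dots,Z_N$ be the values of $g$ at the last $N$ observations. Extend $X_1,\dots,X_{n-N}$ by fresh iid copies, and let $\eta$ consist of the first $J$ terms, where $J$ is an independent Poisson variable with mean $\lambda$. With $\gamma_j$ and $\varepsilon$ from Lemma 2, define

$$G_x(\eta)=\sum_j\gamma_j\psi_j(x;\eta),\qquad T=\frac1N\sum_{i=1}^NG_{Z_i}(\eta).$$

By (2.2) and (4.2), $|ET-\bar u(m)|\le\varepsilon$. By Theorem 2.1 the $\psi_j$ form a probability distribution, so $|G_x|\le\sqrt N\varepsilon$. Hence $\operatorname{Var}(T\mid\eta)\le\varepsilon^2$.

To bound the variance of $E(T\mid\eta)=\int G_x\,\pi(dx)$, write $\partial_yF(\eta)=F(\eta\cup\{y\})-F(\eta)$. Every square-integrable function of the Poisson process $\eta$ satisfies [Last and Penrose (2011)]

$$\operatorname{Var}F=\sum_{l\ge1}\frac{\lambda^l}{l!}\int(E\,\partial_{y_1}\cdots\partial_{y_l}F)^2\,dP^l.\tag{4.8}$$

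If $x\notin D(y)$, adding $y$ does not change $q_{H(x;\eta)}$, and so $\partial_yG_x=0$. By the Cauchy–Schwarz inequality,

$$\Big(\int E\,\partial_{y_1}\cdots\partial_{y_l}G_x\,\pi(dx)\Big)^2\le\pi(D(y_1))\int(E\,\partial_{y_1}\cdots\partial_{y_l}G_x)^2\,\pi(dx).$$

Applying (4.8) to both sides gives

$$\operatorname{Var}\int G_x\,\pi(dx)\le\frac1N\int\operatorname{Var}G_x\,\pi(dx)\le\varepsilon^2.$$

Altogether $E(T-\bar u(m))^2\le3\varepsilon^2$.

Truncate $T$ to $[0,1]$, and replace it by 0 if $J>n-N$. By Chebyshev's inequality this event has probability at most $4L^2/n\le1/N$. Averaging over $J$ then gives a function of $X_1,\dots,X_n$ whose risk is at most $C(\varepsilon^2+1/N)$. Since $L/\tau-w\le aL\le L/\tau$, the two choices of $\varepsilon$ in Lemma 2 give the two stated bounds. □

PROOF OF PROPOSITION 4.2. Put $K=\lfloor L/4\rfloor$, $B=\lceil2^w\tau K\rceil$ and $\lambda_j=m(j/B)^{1/w}$. Then $n/L\le\lambda_j\le n/2$ for $1\le j\le K$. With $y=e^{-rm^w/B}$, formula (2.2) reads

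$$\bar u(\lambda_j)=\int y^j\,d\nu,\qquad\bar u(m)=\int y^B\,d\nu.$$

We approximate $y^B$ as in Newman and Rivlin (1976), using the random walk form given by Sachdeva and Vishnoi (2014). If $W$ is a sum of $B$ independent random signs, then $y^B=E\cos(W\arccos y)$. Discarding the event $|W|>K$ leaves a polynomial $\sum_{j\le K}c_jy^j$. By Hoeffding's inequality, its error on $[0,1]$ is at most $2e^{-K^2/(2B)}\le2N^{-c/\tau}$. The Chebyshev recurrence gives $\sum|c_j|\le3^K$.

Let $\hat u_0=1$. For $j\ge1$, let $\hat u_j$ be the fraction of the last $\lfloor n/2\rfloor$ observations whose $g$-value lies outside $S_{\lfloor\lambda_j\rfloor}$. The variance assumption and (3.6) give

$$E(\hat u_j-\bar u(\lambda_j))^2\le CL/N,\qquad E(U_m-\bar u(m))^2\le C/N.$$

So $T=\sum c_j\hat u_j$ has risk at most $C(9^KL/N+N^{-c/\tau})$. Since $9^K\le N^{0.55}$, the result follows. □

REMARK 2. For $2<\tau<2+\delta$, the bounds of Theorem 4.1 differ by a factor of order at most $\log N$. We have not determined the risk more precisely as $\tau$ approaches 2 from above. Nor do we claim that the $\psi_j$ can be computed efficiently for every rule.
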